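# How Many False Positives Can a Summary of Frequent Sets Contain?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Afrati, Gionis, and Mannila proposed summarizing a collection of frequent item sets by the powersets of $k$ sets, each with false-positive ratio below a threshold $\alpha$. The threshold applies to the $k$ sets one at a time. We ask what it guarantees for the summary as a whole.

For every fixed $\alpha>0$ we determine the worst-case ratio between the size of the summary and the number of frequent sets in it. The ratio is $\Theta(k)$ for $\alpha\ge1$, it is $\Theta(\sqrt k)$ for $1/3\le\alpha<1$, and it is $\sqrt k\,2^{-\Theta((\log k)^{2/3})}$ for $\alpha<1/3$. On some inputs, every $k$-set summary whose coverage is within a constant factor of optimal has a ratio of this order.

We also find how many sets of frequent items can pass the threshold when there are $M$ frequent sets. For $\alpha>1/3$ we give an exact formula. For fixed $\alpha\le1/3$ the maximum is $M^2\,2^{-(3+o(1))(z\log_2M)^{2/3}}$, where $z$ is the standard normal quantile of $1/(1+\alpha)$. Hence the conjectured exponent $1+\alpha$ fails in the worst case for all $0<\alpha<1$.

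**General Terms:** Theory

**Keywords:** Frequent item sets, pattern summaries, false positives, extremal set theory

## 1. INTRODUCTION

The frequent item sets of a database are usually too many to read. Afrati, Gionis, and Mannila [1] suggested reporting just $k$ sets, called *spanners*, each of which stands for all of its subsets. A spanner need not be frequent itself, provided that few of its subsets are infrequent. A greedy algorithm then chooses among these candidates so as to cover many frequent sets.

The user receives the union of the $k$ powersets, and the union can be far less accurate than any of its parts. The reason is that spanners may share their frequent subsets while each brings its own infrequent ones. For example, take 100 items and let the frequent sets be those of size at most three. Each four-item set has one false positive against 15 true ones, so it passes a threshold of 10%. Yet the four-item sets together span 3,921,225 false positives against 166,751 true ones.

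We now state the question precisely. The items are $[N]=\{1,\dots,N\}$, and $\mathcal D$ is a nonempty downwards closed collection of subsets of $[N]$. Every such collection is the frequent-set collection of some database. Writing $\mathcal P(S)$ for the powerset of $S$, the *candidates* of [1] for a threshold $\alpha>0$ are

$$\mathcal D_\alpha=\left\{S\subseteq[N]:\ \frac{|\mathcal P(S)\setminus\mathcal D|}{|\mathcal P(S)\cap\mathcal D|}<\alpha\right\}.$$

Sets $S_1,\dots,S_k$ *span* the summary $\mathcal A=\bigcup_j\mathcal P(S_j)$. We call $|\mathcal A|/|\mathcal A\cap\mathcal D|$ the *inflation* of $\mathcal A$. It equals one plus the overall false-positive ratio.

**Problem 1.** *How large can the inflation of a summary spanned by at most $k$ sets of $\mathcal D_\alpha$ be?*

Adding up the false positives of the spanners gives the bound $1+\alpha k$. For unions of arbitrary families, linear growth cannot be avoided. Powersets behave differently, and our results are the following.

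- For $\alpha<1$ the inflation is at most $2\sqrt{k(1+\alpha)/(1-\alpha)}$. The order $\sqrt k$ is attained for each fixed $1/3\le\alpha<1$. At $\alpha=1$ the worst case becomes linear in $k$.
- For fixed $\alpha<1/3$ the worst case is $\sqrt k\,2^{-\Theta((\log k)^{2/3})}$. So the behavior changes at $1/3$, but no fixed positive threshold lowers the exponent $1/2$. The upper bound here is our main technical result.
- A better choice of spanners does not help. On some inputs, every summary with a constant fraction of the optimal coverage has the worst-case inflation, up to a constant factor.
- We determine the largest possible number of candidates made of frequent items. The answer is exact for $\alpha>1/3$. For fixed $\alpha\le1/3$ it includes the second-order term of the exponent, with its constant.

Section 2 defines the two quantities we study. Section 3 proves the square-root law, Section 4 counts candidates, and Section 5 treats the inflation for $\alpha<1/3$. Section 6 covers related work and Section 7 concludes.

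## 2. PROBLEM VARIANTS

We can limit either the number of spanners or the number of frequent sets.

**Summary.** $R_\alpha(k)$ is the supremum of the inflation over all $\mathcal D$ and all summaries spanned by at most $k$ sets of $\mathcal D_\alpha$. Replacing $\mathcal D$ by $\mathcal D\cap\mathcal A$ preserves the inflation and keeps the spanners candidates. We may therefore assume $\mathcal D\subseteq\mathcal A$.

**Candidates.** $Q_\alpha(M)$ is the maximum of $|\mathcal D_\alpha|$ over all $\mathcal D$ with $|\mathcal D|\le M$ in which every single item is frequent. The last condition has no effect for $\alpha\le1$. For $\alpha>1$ it is needed to keep the maximum finite.

Using all candidates as spanners shows that

$$R_\alpha(k)\ge Q_\alpha(M)/M\qquad\text{whenever }Q_\alpha(M)\le k.\tag{1}$$

Let $\mu(S)=|\mathcal P(S)\cap\mathcal D|/2^{|S|}$, so that $S\in\mathcal D_\alpha$ exactly when $\mu(S)>1/(1+\alpha)$. The thresholds $1$ and $1/3$ correspond to the densities $1/2$ and $3/4$. For $\alpha\le1$ we write

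$$\eta=\frac{1-\alpha}{1+\alpha}.$$

Logarithms are binary, $h$ is the binary entropy function, and $\Phi$ is the standard normal distribution function.

## 3. THE SQUARE-ROOT LAW

### 3.1 Bounding the inflation

Lemma 2 of [1] writes each set of $\mathcal D_1$ as a union of two frequent sets. We use symmetric differences instead. This gives many representations, and it gives them to every subset of the candidate.

**Lemma 1.** *Let $\alpha<1$ and $t>0$. If $\mathcal A$ is spanned by any number of sets $S\in\mathcal D_\alpha$ with $2^{|S|}\ge t$, then $|\mathcal A|\le|\mathcal D|^2/(\eta t)$.*

*Proof.* Let $Y$ be a subset of a spanner $S$. The map $X\mapsto X\triangle Y$ permutes $\mathcal P(S)$. Hence at least $(2\mu(S)-1)2^{|S|}\ge\eta t$ sets $X$ have both $X$ and $X\triangle Y$ in $\mathcal D$. Each such pair determines $Y$, and there are $|\mathcal D|^2$ pairs in all. □

The lower bound comes from spanners with a large common part.

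**Example 1.** Let $1/3\le\alpha\le1$ and $\rho=2\eta\in[0,1]$. Take items $a_1,\dots,a_{n_1}$ and $b_1,\dots,b_{n_2}$, and a further set $C$ of items. Choose a downwards closed $\mathcal E\subseteq\mathcal P(C)$ with $\max\{1,\lceil\rho2^{|C|}\rceil\}$ members. Let $\mathcal D$ consist of

- all subsets of the sets $C\cup\{a_i\}$,
- all sets $V\cup\{b_j\}$ with $V\in\mathcal E$, and
- all pairs $\{a_i,b_j\}$.

Each of the $n_1n_2$ sets $C\cup\{a_i,b_j\}$ has $\mu>1/2+\rho/4=1/(1+\alpha)$. As $|C|\to\infty$, the inflation of the summary they span tends to

$$\frac{(n_1+1)(n_2+1)}{1+n_1+\rho n_2}.\tag{2}$$

**Theorem 1.** *For $0<\alpha<1$ we have $R_\alpha(k)\le2\min\{k,\sqrt{k/\eta}\}$. For $1/3\le\alpha<1$ we also have $R_\alpha(k)\ge\frac16\min\{k,\sqrt{k/\eta}\}$. For $\alpha\ge1$ we have $k/4\le R_\alpha(k)\le1+\alpha k$.*

*Proof.* Assume $\mathcal D\subseteq\mathcal A$. Each spanner has fewer than $\alpha|\mathcal D|$ false positives, so $R_\alpha(k)\le1+\alpha k$. For $\alpha<1$, split the spanners according to whether $2^{|S|}\ge t$. Lemma 1 gives

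$$|\mathcal A|\le\frac{|\mathcal D|^2}{\eta t}+kt.$$

Taking $t=|\mathcal D|/\sqrt{\eta k}$ gives $|\mathcal A|\le2|\mathcal D|\sqrt{k/\eta}$.

For the lower bounds, use Example 1 with $x=\max\{1,\sqrt{\rho k}\}$, $n_1=\lfloor x\rfloor$ and $n_2=\lfloor k/n_1\rfloor$. The numerator of (2) is at least $k$. The denominator is at most $2x+2\rho k/x\le4x$. Thus $R_\alpha(k)\ge k/(4x)$, which proves the lower bounds for $1/3\le\alpha\le1$. Finally, $R_\alpha(k)$ is nondecreasing in $\alpha$. □

### 3.2 When every good summary is inflated

In Example 1, nearly the same coverage can be possible with far fewer false positives. We now modify an arbitrary example so that good coverage forces high inflation.

**Theorem 2.** *For all $\alpha>0$, $k\ge1$ and $0<c\le1$ there is a downwards closed $\mathcal D'$ with the following properties. At most $k$ sets of $\mathcal D'_\alpha$ suffice to cover all of $\mathcal D'$. Every $\mathcal A'$ that is spanned by at most $k$ arbitrary sets and satisfies $|\mathcal A'\cap\mathcal D'|\ge c|\mathcal D'|$ has inflation at least $cR_\alpha(k)/10$.*

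*Proof.* Take $\mathcal D\subseteq\mathcal A$, with at most $k$ spanners $S_j\in\mathcal D_\alpha$ and inflation $R\ge R_\alpha(k)/2$. Put $\rho=2/(cR)$. If $\rho\ge1$, the claimed bound is below $1$ and $\mathcal D'=\mathcal D$ will do.

Otherwise let $C$ be a set of $n$ new items, where $n\to\infty$ with everything else fixed. Let $\mathcal E$ consist of the subsets of $C$ of size at most $(n+\Phi^{-1}(\rho)\sqrt n)/2$, and put

$$\mathcal D'=\{Y\cup V:Y\in\mathcal D,\ V\subseteq C\}\ \cup\ \{Y\cup V:Y\in\mathcal A,\ V\in\mathcal E\}.$$

The sets $S_j\cup C$ lie in $\mathcal D'_\alpha$ and cover $\mathcal D'$.

Uniformly over $C'\subseteq C$ we have $|\mathcal P(C')\cap\mathcal E|=\rho2^{|C'|}+o(2^n)$. This follows from the central limit theorem if $|C\setminus C'|\le\log n$, and from $2^{|C'|}\le2^n/n$ otherwise. For $Y\in\mathcal A$, the fiber $\mathcal A'_Y=\{V\subseteq C:Y\cup V\in\mathcal A'\}$ is a union of at most $k$ powersets. Inclusion–exclusion therefore gives $|\mathcal A'_Y\cap\mathcal E|=\rho|\mathcal A'_Y|+o(2^n)$, uniformly in $\mathcal A'$. Summing over $Y$,

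$$|\mathcal A'\cap\mathcal D'|\le(1+o(1))|\mathcal D|2^n+\rho|\mathcal A'|.$$

The left side is at least $c|\mathcal A||\mathcal E|=(2-o(1))|\mathcal D|2^n$. Hence the inflation of $\mathcal A'$ is at least $(1/2-o(1))/\rho$, which exceeds $cR/5$ for large $n$. □

With $c=1-1/e$, the theorem applies both to the optimal summary and to the greedy summary of [1].

## 4. THE NUMBER OF CANDIDATES

It is shown in [1] that $Q_\alpha(M)\le M^2$ for $\alpha\le1$. On the basis of experiments, the true exponent is conjectured there to be $1+\alpha$.

### 4.1 Thresholds above one third

In this range the answer follows quickly from a classical theorem.

**Fact 1** (Brace and Daykin [4]; see also [7]). *Let $r\ge2$. Suppose the members of $\mathcal F\subseteq\mathcal P(S)$ have union $S$, but no $r$ or fewer of them do. Then $|\mathcal F|\le(r+2)2^{|S|-r-1}$.*

**Theorem 3.** *Let $\alpha>1/3$, and let $r$ be the largest integer with $(r+1)2^{-r}>1/(1+\alpha)$. Then*

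$$Q_\alpha(M)=\sum_{j=0}^r\binom{M-1}{j}.$$

*In particular, $Q_\alpha(M)=\binom M2+1$ for $1/3<\alpha\le1$.*

*Proof.* We have $r\ge2$, and every candidate $S$ has $\mu(S)>(r+2)2^{-r-1}$. By Fact 1, $S$ is a union of at most $r$ nonempty members of $\mathcal D$. This gives the upper bound. If $\mathcal D$ consists of $\emptyset$ and $M-1$ singletons, the candidates are exactly the sets of size at most $r$. □

Thus, given $\mathcal D$, the candidates made of frequent items can be listed in polynomial time for every fixed $\alpha$. Infrequent items add no coverage, so the $(1-1/e)$-approximation in Theorem 3 of [1] extends to every fixed $\alpha>1$.

### 4.2 Code lengths and random signs

We need two standard tools, both here and in Section 5.

Let $S$ be a random set, and let $X$ be a uniformly random subset of $S$. We scan the items in order. Before item $i$ we have seen a *history* $\mathcal H_i$, which grows with $i$ and includes $X\cap[i-1]$. Put $p_i=\Pr(i\in S\mid\mathcal H_i)$, and assume that $\Pr(i\in X\mid\mathcal H_i)=p_i/2$. Define the *code length* of a set $V\subseteq S$ and the *weight* of an item $i\in S$ by

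$$\Gamma(V)=\sum_{i\in V}\log\frac2{p_i}+\sum_{i\in[N]\setminus V}\log\frac2{2-p_i},\qquad w_i=\log\frac{2-p_i}{p_i}\ge0.$$

With the $p_i$ held fixed, adding $i$ to $V$ raises $\Gamma(V)$ by $w_i$. The next lemma is a form of Barron's no-hypercompression inequality [2].

**Lemma 2.** $\mathbb E\big[2^{\Gamma(X)}\mathbf 1_{X\in\mathcal D}\big]\le|\mathcal D|$.

*Proof.* Fix $V\in\mathcal D$. The variable $2^{\Gamma(X)}\mathbf 1_{X=V}$ is a product over the items. Its $i$-th factor is the indicator that $X$ and $V$ agree at $i$, divided by the probability of that event given $\mathcal H_i$, with $0/0=0$. Integrating out the factors from last to first shows that its mean is at most $1$. Now sum over $V$. □

**Fact 2** (Berry–Esseen; for the constant see [12]). *Let $Z=\sum_i\xi_iw_i$, where the $\xi_i$ are independent uniform signs and $w\ne0$. Then for all $x$,*

$$|\Pr(Z\le x)-\Phi(x/\|w\|_2)|\le\|w\|_\infty/\|w\|_2.$$

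With probability at least $1/4$, we have $\xi_i=1$ and the other terms of $Z$ have a nonnegative sum. Hence

$$\Pr(Z\ge w_i)\ge1/4\qquad\text{for every }i.\tag{3}$$

This is where the density $3/4$ enters. Two equal weights give $\Pr(Z\le0)=3/4$, but any event of larger probability must include outcomes with large $Z$.

### 4.3 Thresholds up to one third

**Lemma 3.** *Let $\Phi(z)\ge3/4$ and $0<\epsilon<z$, and let $n$ be large in terms of $z$ and $\epsilon$. Let $w\in[0,\infty)^n$, $Z=\sum_i\xi_iw_i$ and $v=\|w\|_1/\sqrt n$. Every event $\mathcal B\subseteq\{\pm1\}^n$ with $\Pr(\mathcal B)>\Phi(z)$ satisfies*

$$\log\mathbb E\big[2^{Z/2}\mathbf 1_{\mathcal B}\big]\ge(z-\epsilon)v/2-\epsilon n.$$

*Proof.* If $zv\le\epsilon n$, the right side is at most $-\epsilon n/2$. The left side is at least $-2$, because $\Pr(\mathcal B,\,Z\ge0)\ge1/4$.

If some $w_i\ge zv+2n$, then by (3) the event $\mathcal B$ contains a point with $Z\ge zv+2n$. That point alone makes the left side at least $zv/2$.

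In the remaining case it suffices to show that

$$\Pr\big(Z\ge(z-\epsilon)v\big)\ge1-\Phi(z)+\gamma\tag{4}$$

for some $\gamma=\gamma(z,\epsilon)>0$, since the left side in the lemma is then at least $(z-\epsilon)v/2+\log\gamma$. To prove (4), rescale so that $v=1$. The weights now sum to $\sqrt n$, and each is at most $z+2z/\epsilon$. Call a weight *large* if it exceeds $\delta$, a small constant depending on $z$ and $\epsilon$.

Suppose the large weights sum to at least $\delta\sqrt n$. Then $\|w\|_2^2\ge\delta^2\sqrt n$, and by Fact 2 the probability in (4) is $1/2-o(1)$.

Otherwise the remaining weights have Euclidean norm $\sigma\ge1-\delta$, by Cauchy–Schwarz. By Fact 2, replacing their part of $Z$ by a centered Gaussian of variance $\sigma^2$ changes the probability by at most $\delta/(1-\delta)$. The large weights contribute an independent symmetric variable. Adding it cannot decrease the Gaussian tail beyond a positive point, because among intervals of a given length the centered one has the largest Gaussian measure. So the probability in (4) is at least

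$$1-\Phi\Big(\frac{z-\epsilon}{1-\delta}\Big)-\frac\delta{1-\delta},$$

which exceeds $1-\Phi(z)$ for small $\delta$. □

**Theorem 4.** *Fix $0<\alpha\le1/3$, and let $\Phi(z)=1/(1+\alpha)$. As $M\to\infty$,*

$$Q_\alpha(M)=M^2\,2^{-(3+o(1))(z\log M)^{2/3}}.$$

*Proof.* Write $L=\log M$.

*Lower bound.* We use the "flat" collections of Example 1 in [1]. Let $s=\lceil(zL)^{2/3}\rceil$, and let $d$ be the least integer with $\Pr(\mathrm{Bin}(s,1/2)\le d)>\Phi(z)$. By the central limit theorem, $2d-s=(z+o(1))\sqrt s$. Let $\mathcal D$ consist of all subsets of $[N]$ of size at most $d$, with $N$ as large as $|\mathcal D|\le M$ allows. Then all $s$-sets are candidates.

We have $\log N=L/d+O(\log d)=(2+o(1))L/s$, so $N$ grows faster than any power of $s$. Consequently $M\sim N^d/d!$ and $\binom Ns\sim N^s/s!$. It follows that

$$\log\frac{M^2}{\binom Ns}=(2d-s)\log N+\log\frac{s!}{d!^2}+o(1)=(1+o(1))\Big(\frac{2zL}{\sqrt s}+s\Big),$$

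and this is $(3+o(1))(zL)^{2/3}$.

*Upper bound.* Candidates have size at most $L+1$, so it suffices to bound the number $2^\kappa$ of candidates of one size $s$. Lemma 1 gives $\kappa\le2L-s+1$. We may therefore assume that $s\le4(zL)^{2/3}$ and $\kappa\ge2L-4(zL)^{2/3}$.

Let $S$ be uniform among these candidates. Let $\mathcal H_i$ consist of $S\cap[i-1]$ and $X\cap[i-1]$. Then the $p_i$ depend only on $S$. We have $\sum_i\mathbb Ep_i=s$, and the chain rule gives $\sum_i\mathbb Eh(p_i)=\kappa$. Moreover

$$\Gamma(X)=\mathbb E[\Gamma(X)\mid S]+\frac12\sum_{i\in S}\xi_iw_i,$$

where the sign $\xi_i$ records whether $i\in X$.

A variable with distribution $(p/2,p/2,1-p)$ is determined by the indicators of its first two values. Hence $h(p)+p\le2h(p/2)$. Using also $h(p)\le p\log(e/p)$, we get

$$\mathbb E\,\Gamma(X)=\sum_i\mathbb Eh(p_i/2)\ge\frac{\kappa+s}2,\qquad \mathbb E\sum_{i\in S}w_i\ge\sum_i\mathbb E\,p_i\log\frac1{p_i}\ge\kappa-s\log e.$$

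Fix a small $\epsilon>0$, and pad the weights with zeros to length $n=\max\{s,\lceil\epsilon L^{2/3}\rceil\}$. Apply Lemma 2, then Jensen's inequality, and then Lemma 3 for each $S$:

$$L\ge\mathbb E\log\mathbb E\big[2^{\Gamma(X)}\mathbf 1_{X\in\mathcal D}\mid S\big]\ge\frac{\kappa+s}2+\frac{(z-\epsilon)(\kappa-s\log e)}{2\sqrt n}-\epsilon n.$$

For large $L$ this gives

$$2L-\kappa\ge n+\frac{2(z-\epsilon)L}{\sqrt n}-O(\epsilon L^{2/3})\ge3\big((z-\epsilon)L\big)^{2/3}-O(\epsilon L^{2/3}).$$

The last step is the arithmetic–geometric mean inequality, and the implied constants depend only on $z$. Now let $\epsilon\to0$. □

## 5. INFLATION FOR SMALL THRESHOLDS

Theorem 4 and (1) give a lower bound on $R_\alpha(k)$. The matching upper bound is harder, because the size of a spanner is not bounded in terms of $k$. A sum of very many small weights fluctuates too little for Lemma 3 to help. The two problems do differ: at $\alpha=1/3$, Theorem 4 gives a saving while Example 1 rules one out.

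Our plan is to show that, when the inflation is close to $\sqrt k$, a few items carry almost all the information that identifies a spanner. Those items then force large fluctuations of the code length.

In this section $\mathcal F$ is a family of $2^\kappa$ sets of size $s$. Each $S\in\mathcal F$ *owns* a nonempty collection $\mathcal O_S\subseteq\mathcal P(S)$ that is upwards closed within $\mathcal P(S)$. The collections $\mathcal O_S$ are pairwise disjoint.

### 5.1 Two correlated samples

The *free experiment*, with law $\Pr_0$, picks $S\in\mathcal F$ uniformly and then draws $X,X'\subseteq S$. Independently, each item of $S$ goes

- to both sets with probability $2/5$,
- to $X$ only, or to $X'$ only, with probability $1/10$ each, and
- to neither set with probability $2/5$.

Put $U=X\cup X'$ and $W=X\triangle X'$. Let $\mathcal H_i$ consist of $X\cap[i-1]$ and $X'\cap[i-1]$, and define $p_i$, $\Gamma$ and $w_i$ as in Section 4.2. The way the items of $U$ are divided between $X$ and $X'$ says nothing further about $S$, so $p_i$ depends only on $U\cap[i-1]$. Define

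$$I=\log\frac{\Pr_0(U\mid S)}{\Pr_0(U)},\qquad G=\Gamma(X)+\Gamma(X')-2s-I,\qquad T=\{i\in W:p_i\le2^{-16}\},$$

and let $w(T)=\sum_{i\in T}w_i$.

By the chain rule, $I=\sum_i\lambda_i$ and $G=\sum_ig_i$, with the following terms, where $p=p_i$.

| Position of $i$ | $\lambda_i$ | $g_i$ |
|---|---|---|
| $X\cap X'$ | $\log\frac1p$ | $\log\frac1p$ |
| $W$ | $\log\frac1p$ | $-\log(2-p)$ |
| $S\setminus U$ | $\log\frac2{5-3p}$ | $\log\frac{5-3p}{2(2-p)^2}$ |
| $[N]\setminus S$ | $\log\frac5{5-3p}$ | $\log\frac{1-3p/5}{(1-p/2)^2}$ |

In particular, $I$, $G$, $T$ and the weights are functions of $(S,U,W)$.

**Lemma 4.** *There are absolute constants $c,\theta\in(0,1)$ such that, for every $u>0$, the following hold together with $\Pr_0$-probability at least $1-4\cdot2^{-\theta u}$.*

*(a) If $X\in\mathcal D$, then $\Gamma(X)\le\log|\mathcal D|+u$.*

*(b) If $U\in\mathcal O_S$, then $I\ge\kappa-u$.*

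*(c) $G\ge c|T|-u$ and $G\ge c(I-w(T))-u$.*

*Proof.* By Lemma 2 and Markov's inequality, (a) fails with probability at most $2^{-u}$.

A pair $(S,U)$ violating (b) has probability $2^{-\kappa}\Pr_0(U\mid S)<2^{-u}\Pr_0(U)$. Each $U$ has at most one owner, so (b) also fails with probability at most $2^{-u}$.

For (c), fix $j\in\{0,1\}$ and put

$$y_i=c\big(\mathbf 1_{i\in T}+j\lambda_i\mathbf 1_{i\notin T}\big)-g_i.$$

We claim that $\mathbb E[2^{\theta y_i}\mid S,\mathcal H_i]\le1$ for suitable $c\le1/20$ and $\theta\le1/4$. Given the claim, $2^{\theta\sum_iy_i}$ has mean at most $1$, so $\sum_iy_i\le u$ except with probability $2^{-\theta u}$. The choice $j=0$ gives the first inequality of (c). The choice $j=1$ gives the second, because $\lambda_i\le w_i$ on $T$.

We prove the claim in three cases. All expectations are conditional on $S$ and $\mathcal H_i$.

*Case 1: $i\notin S$.* Since $(1-p/2)^2\le1-3p/4$, we have $g_i\ge\log(1+3p/20)\ge3p/20$. Also $\lambda_i\le2p$. Hence $y_i\le0$.

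*Case 2: $i\in S$ and $p\le2^{-16}$.* With probability $2/5$ the item lies in $X\cap X'$, and then $y_i\le-8$. Otherwise $y_i\le2$. Thus

$$\mathbb E\,2^{y_i/4}\le\tfrac25\cdot\tfrac14+\tfrac35\sqrt2<1.$$

Jensen's inequality gives the claim for every $\theta\le1/4$.

*Case 3: $i\in S$ and $p>2^{-16}$.* Here $i\notin T$. Put $q=1-p$. The entries in the first three rows of the table are smooth on $[2^{-16},1]$ and vanish at $p=1$. Hence $|y_i|=O(q)$. Averaging these rows with probabilities $2/5,1/5,2/5$ and differentiating gives

$$\ln2\cdot\frac{d}{dp}\mathbb E\lambda_i=-\frac{3q}{p(5-3p)},\qquad \ln2\cdot\frac{d}{dp}\mathbb Eg_i=-\frac{q(4-3p)}{p(2-p)(5-3p)}\le-\frac q2.$$

Therefore $\mathbb E\lambda_i=O(q^2)$ and $\mathbb Eg_i\ge q^2/4$, with absolute implied constants. Choose $c$ so small that $\mathbb Ey_i\le-q^2/8$. Then

$$\mathbb E\,2^{\theta y_i}\le1-\theta q^2(\ln2)/8+O(\theta^2q^2)\le1$$

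for a small enough absolute $\theta$. □

### 5.2 Steering the samples

Part (b) is useful only when $U\in\mathcal O_S$, which may be a rare event. Conditioning on it would spoil the uniformity of $X$. Instead we intervene at a few items.

**Lemma 5.** *Suppose $|\mathcal O_S|\ge2^{s-\Delta}$ for all $S\in\mathcal F$. There is a law $\Pr_1$ for $(S,X,X')$ with the following properties.*

*(i) $U\in\mathcal O_S$ always.*

*(ii) Given $S$, the set $X$ is uniform in $\mathcal P(S)$. Given $(S,U,W)$, the set $X\cap W$ is uniform in $\mathcal P(W)$.*

*(iii) $\Pr_1(\mathcal B)\le4\Delta/t+5^t\Pr_0(\mathcal B)$ for every event $\mathcal B$ and every $t>0$.*

*Proof.* Pick $S$ uniformly and scan its items. Let $\pi$ be the fraction of subsets of the unscanned part of $S$ that complete the current part of $U$ to a member of $\mathcal O_S$. Initially $\pi\ge2^{-\Delta}$. Putting the next item into $U$ multiplies $\pi$ by some factor $2\nu$, and leaving it out multiplies $\pi$ by $2(1-\nu)$. Upward closure gives $\nu\ge1/2$.

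If $\nu\le3/5$, treat the item as in the free experiment. Otherwise *force* it, by putting it into exactly one of $X$ and $X'$ according to a fair coin.

The value $\pi$ stays positive, so it ends at $1$. This proves (i). Every item enters $X$ with conditional probability $1/2$, and the probability of an outcome depends only on $(S,U,W)$. This proves (ii).

A forced step raises $\log\pi$ by more than $\log(6/5)>1/4$. An unforced step changes it in expectation by

$$\tfrac35\log(2\nu)+\tfrac25\log(2-2\nu).$$

This expression vanishes at $\nu=1/2$ and increases on $[1/2,3/5]$, so it is nonnegative. The total rise of $\log\pi$ is at most $\Delta$. Hence the expected number of forced steps is at most $4\Delta$, and the number exceeds $t$ with probability at most $4\Delta/t$. An outcome with $f$ forced steps is exactly $5^f$ times as likely as under $\Pr_0$. This proves (iii). □

### 5.3 The upper bound

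**Lemma 6.** *Let $\alpha<1/3$, $\mathcal F\subseteq\mathcal D_\alpha$ and $\Delta\ge1$. Suppose that $|\mathcal O_S|\ge2^{s-\Delta}$ for all $S\in\mathcal F$, and that*

$$2\log|\mathcal D|\le2s+\kappa+\Delta.$$

*Then $\kappa=O(\Delta^{3/2})$, with a constant depending only on $\alpha$.*

*Proof.* We keep the functions $p_i,\Gamma,w_i,I,G,T$ defined by the free experiment, and evaluate them on outcomes drawn from $\Pr_1$.

Let $\gamma=1/(1+\alpha)-3/4>0$ and $t=8\Delta/\gamma$. Choose $u=O(\Delta)$ with $5^t\cdot4\cdot2^{-\theta u}\le\gamma/2$. By Lemma 4 and Lemma 5(iii), statements (a)–(c) hold with $\Pr_1$-probability at least $1-\gamma$. By Lemma 5(ii), $\Pr_1(X\in\mathcal D)>3/4+\gamma$. We can therefore fix a value of $(S,U,W)$ given which, with probability greater than $3/4$, we have $X\in\mathcal D$ and (a)–(c) hold.

Now $I$, $G$, $T$ and the weights are fixed. They satisfy (c), and $I\ge\kappa-u$ by (b) and Lemma 5(i). By Lemma 5(ii),

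$$Z=\Gamma(X)-\Gamma(X')=\sum_{i\in W}\xi_iw_i$$

has independent uniform signs. The definition of $G$ gives $2\Gamma(X)=2s+I+G+Z$. Combining this with (a) and the bound on $|\mathcal D|$, we find that $Z\le\tau$ with conditional probability greater than $3/4$, where

$$\tau=\Delta+3u-G.$$

Since $Z$ is symmetric, $\tau\ge0$. Together with (c), this gives $-u\le G\le\Delta+3u$. Hence $\tau=O(\Delta)$, and (c) now yields

$$|T|=O(\Delta),\qquad w(T)\ge\kappa-O(\Delta).$$

By (3), every weight in $W$ is at most $\tau$. Let $\sigma$ be the Euclidean norm of these weights. If $\sigma>0$, Fact 2 gives

$$\frac34<\Phi(\tau/\sigma)+\frac\tau\sigma\le\frac12+\frac{3\tau}{2\sigma}.$$

So $\sigma\le6\tau$ in every case. By Cauchy–Schwarz,

$$\kappa-O(\Delta)\le w(T)\le\sigma\sqrt{|T|}=O(\Delta^{3/2}).\qquad\square$$

**Theorem 5.** *Fix $0<\alpha<1/3$. As $k\to\infty$,*

$$R_\alpha(k)=\sqrt k\;2^{-\Theta((\log k)^{2/3})},$$

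*where the implied constants depend on $\alpha$.*

*Proof.* The lower bound follows from (1) and Theorem 4 with $M=\lfloor\sqrt k\rfloor$.

For the upper bound, assume $\mathcal D\subseteq\mathcal A$ and order the spanners. Let $\mathcal O_S$ consist of the subsets of $S$ that lie in no earlier spanner. These collections partition $\mathcal A$, and each is upwards closed within its powerset.

The spanners with $|\mathcal O_S|\le|\mathcal D|/k$ own at most $|\mathcal D|$ sets in total. The others satisfy

$$|\mathcal D|/k<|\mathcal O_S|\le2^{|S|}\le2|\mathcal D|.$$

Classify them by $s=|S|$ and by the integer $a\ge0$ with $2^{s-a}\le|\mathcal O_S|<2^{s-a+1}$. There are $O(\log^2k)$ classes.

Consider a class $\mathcal F$ of $2^\kappa$ spanners, and put

$$\Delta=2\log|\mathcal D|-2s-\kappa+2a+2.$$

Since $\eta\ge1/2$, Lemma 1 gives $2^{\kappa+s-a}\le2|\mathcal D|^2/2^s$. This says that $\Delta\ge a+1$. All hypotheses of Lemma 6 therefore hold, and $\Delta\ge c'\kappa^{2/3}$ for some $c'=c'(\alpha)>0$. The number of sets owned by the class is less than

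$$2^{\kappa+s-a+1}=4|\mathcal D|\,2^{(\kappa-\Delta)/2}\le4|\mathcal D|\,2^{(\kappa-c'\kappa^{2/3})/2}.$$

The last exponent is convex in $\kappa\in[0,\log k]$, and for large $k$ it is largest at $\kappa=\log k$. Summing over the classes,

$$\frac{|\mathcal A|}{|\mathcal D|}\le1+O(\log^2k)\,\sqrt k\;2^{-c'(\log k)^{2/3}/2}.\qquad\square$$

## 6. RELATED WORK

The model and the quadratic bound on $|\mathcal D_1|$ are due to Afrati, Gionis, and Mannila [1]. Lemma 1 refines their complementation argument, using the familiar fact that a subset of a group of density above one half overlaps each of its translates. Later summaries of frequent sets use Cartesian products [8], profiles [14], representative patterns [13], or maximum-entropy models [11]. We know of no earlier bound on $R_\alpha(k)$ beyond the linear one, and of no earlier improvement of the quadratic bound on $Q_\alpha(M)$.

Theorem 3 is a direct application of the Brace–Daykin theorem [4]. Theorem 4 is related to the partial shadow problem of Bollobás and Eccles [3]. There, each set must have a given number of its subsets on the next lower level in a family, whereas our condition concerns the whole powerset. Kane and Tao [9] bound the number of ways in which members of one family split into two members of others. Applied directly to candidates, their inequality gives an exponent larger than two.

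Our use of the chain rule follows the entropy method associated with Shearer's lemma [5], made pointwise by Barron's inequality [2]. Driving a random sequence into a target set by a few interventions goes back to Lichtenstein, Linial, and Saks [10]. A multiplicative rule similar to the one in Lemma 5 is used by Etesami, Mahloujifar, and Mahmoody [6]. In our version the interventions act on the union of two samples, so that each sample remains exactly uniform.

## 7. CONCLUDING REMARKS

A fixed threshold $0<\alpha<1$ on each spanner gives worst-case inflation $k^{1/2-o(1)}$, and it admits $M^{2-o(1)}$ candidates in the worst case. Lowering the threshold changes neither exponent.

These results do not contradict the measurements of [1] on real data. The square-root bound improves on $1+\alpha k$ from about $k=45$ when $\alpha=0.5$, and from about $k=470$ when $\alpha=0.1$. The constants in Theorem 5 are poor, so that result is only asymptotic.

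We have not determined the constant in the exponent of Theorem 5. In particular, we do not know whether flat collections are asymptotically extremal there, as they are in Theorem 4. We also leave open the behavior of $R_\alpha(k)$ when $\alpha$ decreases with $k$. A threshold $\alpha=O(1/k)$ keeps the inflation bounded, and it would be useful to know the largest threshold that does.
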